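# Model-Free Influence Function Learning Is Hard Even with Chosen Sources, Assuming Local Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

If we may launch cascades from any sources we like, can we learn an influence function efficiently without committing to a diffusion model? On $d$ nodes, $O(d)$ cascades carry enough information to reach any fixed average accuracy. We show that this information cannot in general be extracted efficiently, assuming local pseudorandom generators of polynomial stretch. For every exponent $a$, we construct a constant $\epsilon>0$, a network of depth two, and a distribution over source sets of constant size. No polynomial-time learner using $d^a$ adaptively chosen cascades attains mean squared error $\epsilon d^2$ for all triggering models on this network. The learner may know the network and the source distribution, observe activation times, and output any circuit. Under the same assumption, coverage functions cannot be learned under arbitrary distributions in time $\mathrm{poly}(d,1/\epsilon)$, even with value queries of any requested precision. Our main tool is a short randomized encoding of a long pseudorandom table. Each table entry is the sign of the bias of a constant-size parity, and every small part of the encoding can be simulated from a few table entries.

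## 1. Introduction

The influence of a set of nodes is the expected size of the cascade it starts (Kempe et al., 2003). It is usually estimated by fitting a diffusion model, which may be wrong. Du et al. (2014) proposed to skip this step. The standard models all produce coverage functions, so they fit a coverage function directly, as a mixture of random basis functions.

Their guarantee holds for every distribution of source sets. Its running time is polynomial in the number of nodes $d$, the inverse error, and a parameter $C$. This parameter is the largest ratio between the true law of a reachability vector and the law from which basis functions are drawn, and it can be exponential in $d$. He et al. (2016) reduced the number of cascades to a logarithmic dependence on $C$, but their algorithm still uses about $C^2$ basis functions.

This leaves open whether the diffusion model can be bypassed *efficiently*. Known evidence of hardness concerns passively collected data, and its hard instances become easy once the learner may ask for function values. One could therefore hope that well-chosen experiments would replace modeling assumptions. We show that they cannot, assuming local pseudorandom generators of polynomial stretch (Assumption 1). Our contributions are the following.

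**Hardness with chosen sources.** For every $a$, there are a constant accuracy and a source distribution for which polynomial-time learners need more than $d^a$ experiments (Theorem 9). Exponential-time learners need only $O(d)$. In particular, no general learner runs in time $f(\epsilon)\,\mathrm{poly}(d)$, for any function $f$.

**A computational role for the model.** Our hard instances are triggering models, the family in which Kempe et al. (2003) unified the independent cascade and linear threshold models. A learner told that one of those two models holds succeeds in polynomial time with the same experiments.

**Hardness with exact influence values.** Even an oracle that evaluates the influence to any requested precision does not allow learning under arbitrary source distributions in time $\mathrm{poly}(d,1/\epsilon)$. If the generator resists circuits of size $n^{O(\log n)}$, the constant-accuracy result also extends to this oracle (Theorem 10).

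**A locally simulatable encoding.** The proofs rest on an unconditional construction (Theorem 7). It encodes a table of $n^D$ outputs of an iterated local generator in $n^4$ random bits, for any constant $D$. A constant number of bits predicts any one entry with constant advantage. Any $n^{\Omega(1)}$ bits reveal nothing beyond $\sqrt n$ entries.

These are worst-case results. The source distribution is specially constructed, and the constant $\epsilon$ decreases very quickly with $a$.

## 2. Diffusion Models and the Learning Problem

In a **triggering model** on a directed graph with $d$ nodes, each node independently draws a subset of its in-neighbors, called its triggering set. The edges from that subset are live. A source set $\mathcal S$ influences every node it reaches along live edges, and the activation time of a node is its live-edge distance from $\mathcal S$. The discrete-time independent cascade and linear threshold models are special cases.

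Let $\boldsymbol R_{sj}$ indicate that $s$ reaches $j$, and let $\chi_{\mathcal S}$ be the indicator vector of $\mathcal S$. As in Du et al. (2014), the influence is

$$\sigma(\mathcal S)=\sum_{j=1}^d\mathbb E\big[\min\{\chi_{\mathcal S}^\top\boldsymbol R_{:j},1\}\big].$$

Thus $\sigma/d$ is a convex combination of the $2^d$ *basis functions* $\mathcal S\mapsto\mathbb I\{\mathcal S\cap A\ne\emptyset\}$, and so it is a coverage function. Given a source distribution $p_\chi$, we call an estimate **$\epsilon$-accurate** if

$$\mathbb E_{\mathcal S\sim p_\chi}\big[(\widehat\sigma(\mathcal S)-\sigma(\mathcal S))^2\big]\le\epsilon d^2.$$

A learner is a randomized algorithm that outputs a Boolean circuit computing $\widehat\sigma$. It knows the graph and $p_\chi$, and it may receive polynomial-size advice about them. We consider three kinds of adaptive access.

- An **experiment** names $\mathcal S$ and receives the influenced nodes and their activation times, for a fresh draw of the live edges.
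- A **$\delta$-experiment** also receives the rows $\boldsymbol R_{s:}$ for $s\in\mathcal S$, provided $|\mathcal S|\le d^\delta$. It thus learns which source reached which node.
- A **value query** names $\mathcal S$ and receives as many binary digits of $\sigma(\mathcal S)$ as requested, at one time step per digit.

A passive cascade is an experiment with $\mathcal S\sim p_\chi$.

**Assumption 1.** *There is a family of maps $\{0,1\}^n\to\{0,1\}^{n^{1+\Omega(1)}}$ in which each output bit depends on $O(1)$ input bits, and whose output on a uniform input is distinguished from uniform with only negligible advantage by polynomial-size circuits.*

This assumption is widely used, for example by Jain et al. (2021). The usual candidates follow Goldreich (2000).

Two standard observations locate the difficulty. Their proofs, like all others, are in the appendix.

**Proposition 2.** *Each of the following can be achieved with probability at least $0.9$.*

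*(i) For every triggering model and every $p_\chi$, an exponential-time learner finds an $\epsilon$-accurate combination of $O(1/\epsilon)$ basis functions from $O(d/\epsilon^2)$ passive cascades.*

*(ii) If the model is known to be independent cascade, or known to be linear threshold, then $\mathrm{poly}(d,1/\epsilon)$ experiments and time give an estimate that is $\epsilon$-accurate for every $p_\chi$.*

Narasimhan et al. (2015) studied learnability within specific diffusion models. For general coverage functions, the closest earlier work is that of Feldman & Kothari (2014). They gave a polynomial-time learner for the uniform distribution. They also showed that distribution-free learning from random examples is as hard as learning disjoint DNF formulas. Their reduction uses polynomially many basis functions, and such coverage functions can be reconstructed efficiently from value queries (Chakrabarty & Huang, 2012).

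Other lower bounds address different questions. Daniely & Vardi (2021) used local generators to prove many hardness results for learning from random examples. Bhaskar & Kumar (2019) considered learners that must output a coverage function. Balcan & Harvey (2011) proved lower bounds with value queries for the larger class of submodular functions. Gupta et al. (2011) proved a statistical query lower bound for approximating the probabilities of *all* monotone conjunctions. By Proposition 2(i), hardness for average error has to be computational.

The classical way to disable queries is to make the target ignore inputs that lack a valid signature (Angluin & Kharitonov, 1995). This is not directly available for coverage functions, because the learner can probe subsets and unions of legitimate source sets. We instead arrange that all such probes can be simulated.

## 3. Pseudorandom Tables as Noisy Linear Functions

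Linear algebra in Sections 3 and 4 is over $\mathbb F_2$. The *bias* of a random bit $e$ is $\mathbb E(-1)^e$. We fix an integer $D\ge2$ and take $n$ sufficiently large.

### 3.1. A long table from a local generator

Composing the generator of Assumption 1 a constant number of times gives at least $n^3$ outputs, with some constant locality $\kappa\ge2$. There are only constantly many predicates on $\kappa$ bits, so we can keep $n^2$ outputs that use the same predicate $P_0$. Split these into maps $G_1,\dots,G_n:\mathbb F_2^n\to\mathbb F_2^n$, where

$$G_c(z)_i=P_0\big(z_{\Gamma_1(c,i)},\dots,z_{\Gamma_\kappa(c,i)}\big).$$

Following Goldreich et al. (1986), define a table indexed by $x\in[n]^D$:

$$F_z(x)=\big(G_{x_1}\circ\cdots\circ G_{x_D}\big)(z)_1 .$$

**Lemma 3.** *Under Assumption 1, for uniform $z$, polynomial-size circuits distinguish the whole table $F_z$ from a uniform table with only negligible advantage. If the generator resists circuits of size $n^{O(\log n)}$, so does the table.*

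Put $K=\kappa^D$. Unrolling the composition gives one predicate $P:\mathbb F_2^K\to\mathbb F_2$, independent of $x$, such that

$$F_z(x)=P\big((z_{\iota_\ell(x)})_{\ell\in[\kappa]^D}\big).\tag{1}$$

Here $\iota_\ell(x)=i_D$, where $i_0=1$ and $i_t=\Gamma_{\ell_t}(x_t,i_{t-1})$. Each index is therefore computed in one pass over $x$, using $n$ states.

### 3.2. Linearization on small boxes

Set

$$r=\lfloor n^{1/(DK)}\rfloor,\qquad B=\lfloor\sqrt r\rfloor,\qquad w=8DK,\qquad\beta=2^{-K}.$$

A **small box** is a set $A_1\times\cdots\times A_D\subseteq[n]^D$ with $1\le|A_t|\le B$ for every $t$. It has at most $B^D\le\sqrt n$ points.

**Lemma 4.** *There are vectors $v(1),\dots,v(n)\in\mathbb F_2^r$, each of Hamming weight at most $w$, any $B$ of which are linearly independent.*

This is the familiar existence of sparse parity-check matrices with large distance. We fix such vectors.

A **program** is a map

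$$\Phi(x)=M_{D,x_D}\cdots M_{1,x_1},\qquad M_{t,c}\in\mathbb F_2^{W_t\times W_{t-1}},\quad W_0=1.$$

Its *width* is $\max_tW_t$. Its *sparsity* is the largest Hamming weight of a column of any $M_{t,c}$.

**Lemma 5.** *There is a program $\Phi$, independent of $z$, with width at most $n^2$ and sparsity at most a constant $s=s(\kappa,D)$. For every $z$ there is a random vector $\theta\in\mathbb F_2^{W_D}$ such that, on every small box $X$:*

*(i) the vectors $\Phi(x)$, $x\in X$, are linearly independent;*

*(ii) the bits $\langle\theta,\Phi(x)\rangle+F_z(x)$, $x\in X$, are independent, each with bias $\beta$.*

On a small box, then, this linear function is distributed exactly like the table corrupted by independent noise. The proof combines a weak form of randomizing polynomials (Ishai & Kushilevitz, 2000) with the idea of lowering degree by precomputing monomials, as used by Lin (2017).

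## 4. A Locally Simulatable Encoding

Individual coordinates of $\theta$ leak information about $z$. We mask them so that only the inner products $\langle\theta,\Phi(x)\rangle$ remain accessible.

Let $E_t=(\mathbb F_2^r)^{\otimes(D-t)}$, so that $E_D=\mathbb F_2$ and $E_{t-1}=\mathbb F_2^r\otimes E_t$. For $0\le t\le D$, let $H_t$ be a bilinear form on $\mathbb F_2^{W_t}\times E_t$. Take

$$H_0=0,\qquad H_D(\varphi,1)=\langle\theta,\varphi\rangle,$$

and draw the *keys* $H_1,\dots,H_{D-1}$ independently and uniformly. For $t\in[D]$ and $c\in[n]$, define the *share*

$$Y_{t,c}(\varphi,\xi)=H_t(M_{t,c}\varphi,\xi)+H_{t-1}(\varphi,v(c)\otimes\xi).\tag{2}$$

This is a bilinear form on $\mathbb F_2^{W_{t-1}}\times E_t$, and we store its matrix in the standard bases. All shares together occupy at most $Dn\cdot n^2\cdot r^D\le n^4$ bits. Padding with zeros gives a string $Y\in\mathbb F_2^m$ with $m=n^4$.

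**Lemma 6.** *Let $k=D(sw)^D$.*

*(i) For each $x$ there is a set $J(x)\subseteq[m]$ of at most $k$ positions, independent of $\theta$ and the keys, such that $\sum_{p\in J(x)}Y_p=\langle\theta,\Phi(x)\rangle$.*

*(ii) For a small box $X=\prod_tA_t$, the joint law of the shares $(Y_{t,c})_{t\in[D],\,c\in A_t}$ depends on $\theta$ only through $(\langle\theta,\Phi(x)\rangle)_{x\in X}$.*

Intuitively, the masks cancel along a single input $x$. Any $B$ shares in one layer receive independent masks, because their vectors $v(c)$ are linearly independent. Sparsity keeps the number of decoded bits constant.

The privacy requirement is that of non-interactive secure computation (Feige et al., 1994; Beimel et al., 2014) with bounded collusion (Gorbunov et al., 2012). Chaining affine keys through layers is familiar from garbling (Applebaum et al., 2011). Here we also need constant-query decoding, privacy against polynomially many reads, and a length whose exponent does not grow with $D$. Lemmas 5 and 6 give all three.

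**Theorem 7.** *For every $z$, the random string $Y\in\mathbb F_2^{n^4}$ has the following properties.*

*(i) For every $x\in[n]^D$, the bit $\sum_{p\in J(x)}Y_p$ has bias $\beta(-1)^{F_z(x)}$.*

*(ii) There is a polynomial-time simulator that knows $\Phi$ and the vectors $v(c)$, but not $z$. Given a set $J$ of at most $B$ positions, it reads at most $\sqrt n$ entries of $F_z$. It then outputs the exact law of $Y_J$, as an affine image of polynomially many independent bits of bias $0$ or $\beta$.*

*The simulator is well defined, with the same resource bounds, on an arbitrary table $F:[n]^D\to\mathbb F_2$.*

## 5. The Hard Diffusion Model

### 5.1. Network and triggering sets

The network has $d=4m=4n^4$ nodes. The *input nodes* form the set $\mathcal U=[m]\times\mathbb F_2$, and each has an edge to one *hub*. The hub has an edge to each of the remaining $2m-1$ nodes, and those edges are always live. A model is thus specified by the law of the hub's triggering set $T\subseteq\mathcal U$.

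For $\mathcal S\subseteq\mathcal U$, write $g(\mathcal S)=\Pr[T\cap\mathcal S=\emptyset]$. For any source set that does not contain the hub,

$$\sigma(\mathcal S)=|\mathcal S|+\big(d/2-|\mathcal S\setminus\mathcal U|\big)\big(1-g(\mathcal S\cap\mathcal U)\big).\tag{3}$$

If $\mathcal S$ contains the hub, its influence does not depend on the model.

Fix $\rho=2^{-h}$ for an integer $h\ge1$. The model $\mathcal M_z$ draws $T$ in two steps.

1. Draw a fresh encoding $Y$ of $F_z$, and put $(p,Y_p+1)$ in $T$ for every $p\in[m]$.
2. Independently for each $p$, add $(p,Y_p)$ to $T$ with probability $1-\rho$.

Write $g_z$ for its function $g$. If $\mathcal S$ contains both nodes of a position, then $g_z(\mathcal S)=0$. Otherwise $\mathcal S=\{(p,b_p):p\in J\}$ for some $J$ and $b\in\mathbb F_2^J$, and

$$g_z(\mathcal S)=\rho^{|J|}\Pr[Y_J=b].\tag{4}$$

In both cases $g_z(\mathcal S)\le\rho^{|\mathcal S|}$. Small source sets therefore see only a small part of $Y$, and large ones almost always activate the hub.

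### 5.2. Source distribution

The distribution $p_\chi$ draws $x\in[n]^D$ uniformly, draws $b\in\mathbb F_2^{J(x)}$ uniformly, and returns

$$\mathcal S_{x,b}=\{(p,b_p):p\in J(x)\}.$$

It does not depend on $z$ or $\rho$, and its sets have at most $k$ nodes.

Any estimate $\widehat\sigma$ yields a guess $\widehat F$ for the table. Put $\widehat g(\mathcal S)=1-2(\widehat\sigma(\mathcal S)-|\mathcal S|)/d$. Set $\widehat F(x)=0$ if

$$\sum_{b\in\mathbb F_2^{J(x)}}(-1)^{\sum_pb_p}\,\widehat g(\mathcal S_{x,b})>0,\tag{5}$$

and set $\widehat F(x)=1$ otherwise.

**Lemma 8.** *Let $\omega=(\rho/2)^k\beta$. Suppose the hub's triggering set has a law for which $|g-g_z|\le\omega/4$ everywhere. If $\widehat\sigma$ is $(\omega^2/64)$-accurate for that model, then $\widehat F$ agrees with $F_z$ on at least three quarters of $[n]^D$.*

## 6. Hardness of Learning

Given an integer $a\ge1$, we use the network and source distribution of Section 5 with $D=4a+1$.

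**Theorem 9.** *Suppose Assumption 1 holds. For every $a$ there are constants $\epsilon,\delta>0$ with the following property. Consider a learner that uses $\delta$-experiments, runs in polynomial time of any degree, and meets at least one of these conditions:*

*(a) it makes at most $d^a$ experiments;*

*(b) its output circuit is described by at most $d^a$ bits.*

*For every sufficiently large $d=4n^4$, there is a triggering model on our network for which the learner is $\epsilon$-accurate under $p_\chi$ with probability at most $0.01$.*

Experiments can be simulated from the table alone, while an accurate estimate recovers most of the table. A learner satisfying (a) would therefore predict a pseudorandom table, and one satisfying (b) would compress it. For $a\ge2$, the exponential-time learner of Proposition 2(i) meets both conditions.

Value queries need one more idea, since they reveal the tiny probabilities $g_z(\mathcal S)$ of large sets. We mix a small random perturbation into the law of $T$. The result is still a triggering model, and the perturbation hides those probabilities from polynomially many queries.

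**Theorem 10.** *Allow the learner of Theorem 9 to make value queries as well, counted together with experiments in condition (a). The conclusion continues to hold:*

*(i) under Assumption 1, with $\epsilon=d^{-\gamma}$ for any fixed $\gamma\in(0,1]$;*

*(ii) with the constant $\epsilon$ of Theorem 9, if the generator resists circuits of size $n^{O(\log n)}$.*

**Corollary 11.** *Suppose Assumption 1 holds.*

*(i) For no function $f$ can influence functions of triggering models be learned from experiments, under arbitrary source distributions, in time $f(\epsilon)\,\mathrm{poly}(d)$.*

*(ii) Coverage functions $2^{[d]}\to[0,1]$ with real weights and unrestricted ground sets cannot be learned from random examples and value queries, under arbitrary distributions, to mean squared error $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$.*

Drawing basis functions uniformly always gives $C\le2^d$. Under Assumption 1, the logarithmic dependence on $C$ that He et al. (2016) obtained for the number of cascades therefore has no analogue for running time.

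## 7. Conclusion

The coverage structure makes influence statistically learnable without a diffusion model. Assuming local pseudorandom generators, it does not make influence efficiently learnable under all source distributions, even with chosen sources or value queries. An efficient method must use something more about the diffusion process or the sources.

Our bound on the source size $k$ is doubly exponential in $a$, and $1/\epsilon$ is triply exponential. The true trade-off remains open, as does superpolynomial hardness at a single fixed accuracy.

## A. Proofs for the Two Baselines

*Proof of Proposition 2.* (i) Given $N$ cascades, fit their sizes divided by $d$, by least squares over the convex hull of the $2^d$ basis functions. This hull contains the regression function $\sigma/d$. Its Rademacher complexity is $O(\sqrt{d/N})$ by Massart's lemma. The contraction inequality then bounds the expected excess squared loss by $O(\sqrt{d/N})$ (Shalev-Shwartz & Ben-David, 2014, Chapter 26). The excess loss equals the mean squared distance from $\sigma/d$.

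Replacing the fitted mixture by an average of $N'$ independent draws from it adds at most $1/(4N')$ in expectation. Take $N=O(d/\epsilon^2)$ and $N'=O(1/\epsilon)$, and apply Markov's inequality.

(ii) In either model, the source $\{u\}$ activates $v$ at time one with probability equal to the weight of $(u,v)$. Polynomially many experiments give nonnegative underestimates of all weights, each within $\sqrt\epsilon/(2d^2)$, with high probability. The true and estimated live-edge graphs can then be coupled to differ with probability at most $\sqrt\epsilon/2$.

By Hoeffding's inequality and a union bound, averaging over $O(d/\epsilon)$ graphs sampled from the estimated model approximates its influence within $d\sqrt\epsilon/2$ on all $2^d$ sets. The total error is at most $d\sqrt\epsilon$ on every set. ∎

## B. Proofs for Noisy Linear Functions

*Proof of Lemma 3.* Label the root of an $n$-ary tree of depth $D$ by $z$. Label the children of a node labeled $z'$ by $G_1(z'),\dots,G_n(z')$. The table consists of the first bits of the leaves.

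Visit the internal nodes level by level, each time replacing the labels of that node's children by uniform strings. A visited node already has a uniform label. Hence a distinguisher between consecutive hybrids gives a distinguisher for the generator, with polynomial overhead. There are at most $n^D$ steps, and the last hybrid is a uniform table. ∎

*Proof of Lemma 4.* Let each $v(c)$ be a sum of $w$ independent uniformly chosen standard basis vectors. Suppose $j\le B$ specified vectors sum to zero. Every coordinate then occurs an even number of times among their $jw$ draws, so at least $jw/2$ draws repeat an earlier one. This has probability at most $2^{jw}(Bw/r)^{jw/2}$.

We have $(Bw/r)^{w/2}\le w^{w/2}r^{-2DK}=O(n^{-2})$. The probability of any dependency among at most $B$ vectors is therefore at most

$$\sum_{j=1}^B\big(n\,2^w(Bw/r)^{w/2}\big)^j=O(1/n)<1.\qquad∎$$

*Proof of Lemma 5.* **The program.** The tensor product of two programs is a program, obtained by tensoring their matrices. Widths and sparsities at most multiply. The direct sum is also a program: stack the first-layer columns and use block-diagonal matrices afterward. Widths and sparsities at most add.

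The map

$$V(x)=v(x_1)\otimes\cdots\otimes v(x_D)$$

is a program of width $r^D$ and sparsity at most $w$, with matrices $I\otimes v(c)$. Write $\mathbf e_i$ for a standard basis vector of $\mathbb F_2^n$. The recursion following (1) makes $x\mapsto\mathbf e_{\iota_\ell(x)}$ a program of width $n$ and sparsity one. Define

$$\Phi(x)=\bigoplus_{j=0}^KV(x)^{\otimes j}\ \oplus\bigoplus_{\ell\in[\kappa]^D}\big(V(x)\otimes\mathbf e_{\iota_\ell(x)}\big).$$

Its width is at most

$$(K+1)r^{DK}+Knr^D\le(K+1)n+Kn^{3/2}\le n^2,$$

and its sparsity is at most $s=(K+1)w^K+Kw$.

On a small box, the vectors $V(x)$ are tensor products of linearly independent families, so they are linearly independent. Since $V(x)$ is a block of $\Phi(x)$, part (i) follows.

**The random vector.** For $\ell\in[\kappa]^D$, draw independent uniform vectors $u_\ell,u'_\ell\in\mathbb F_2^{r^D}$. Put

$$y_\ell(x)=\langle u_\ell,V(x)\rangle,\qquad\alpha_\ell(x)=\langle u'_\ell,V(x)\rangle,$$

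$$Q(x)=P(y(x))+\sum_\ell\alpha_\ell(x)\big(y_\ell(x)+z_{\iota_\ell(x)}\big).$$

Expand $P$ as a multilinear polynomial. Each term of $Q(x)$ is a linear function of a block of $\Phi(x)$, with coefficients independent of $x$:

$$\begin{aligned}
\prod_{\ell\in I}y_\ell(x)&=\Big\langle\bigotimes_{\ell\in I}u_\ell,\ V(x)^{\otimes|I|}\Big\rangle,\\
\alpha_\ell(x)y_\ell(x)&=\langle u'_\ell\otimes u_\ell,\ V(x)^{\otimes2}\rangle,\\
\alpha_\ell(x)z_{\iota_\ell(x)}&=\langle u'_\ell\otimes z,\ V(x)\otimes\mathbf e_{\iota_\ell(x)}\rangle.
\end{aligned}$$

Collecting coefficients defines $\theta$ with $Q(x)=\langle\theta,\Phi(x)\rangle$ for all $x$.

On a small box, linear independence of the $V(x)$ makes the pairs $(y(x),\alpha(x))$ independent and uniform in $\mathbb F_2^{2K}$. For each $x$, the event $y(x)=(z_{\iota_\ell(x)})_\ell$ has probability $2^{-K}$, and on this event $Q(x)=F_z(x)$ by (1). Given any other value of $y(x)$, the randomness of $\alpha(x)$ makes $Q(x)$ uniform. This proves (ii). ∎

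## C. Proofs for the Encoding

*Proof of Lemma 6.* (i) Define

$$\varphi_t=M_{t,x_t}\cdots M_{1,x_1},\qquad\xi_t=v(x_{t+1})\otimes\cdots\otimes v(x_D),$$

with $\varphi_0=1$ and $\xi_D=1$. By (2),

$$\sum_{t=1}^DY_{t,x_t}(\varphi_{t-1},\xi_t)=\sum_{t=1}^D\big[H_t(\varphi_t,\xi_t)+H_{t-1}(\varphi_{t-1},\xi_{t-1})\big]=\langle\theta,\Phi(x)\rangle.$$

The $t$-th term on the left is the sum of the stored entries of $Y_{t,x_t}$ indexed by $\mathrm{supp}(\varphi_{t-1})\times\mathrm{supp}(\xi_t)$. There are at most $s^{t-1}w^{D-t}$ of them. Let $J(x)$ consist of these positions, over all $t$.

(ii) Suppose $\theta$ and $\theta'$ give the same inner products on $X$. Let $U_0=\mathbb F_2$, and let $U_t$ be the span of the vectors $M_{t,x_t}\cdots M_{1,x_1}$ for $x\in X$. Since $X$ is a product set,

$$M_{t,c}U_{t-1}\subseteq U_t\quad\text{for all }c\in A_t.\tag{6}$$

We construct forms $H_D^*,\dots,H_0^*$ such that $H_t^*$ vanishes on $U_t\times E_t$. Start with $H_D^*(\varphi,1)=\langle\theta+\theta',\varphi\rangle$, which has this property by assumption.

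Given $H_t^*$, extend the linearly independent vectors $\{v(c):c\in A_t\}$ to a basis of $\mathbb F_2^r$. Define

$$H_{t-1}^*(\varphi,v(c)\otimes\xi)=H_t^*(M_{t,c}\varphi,\xi)\qquad(c\in A_t),\tag{7}$$

and set $H_{t-1}^*(\varphi,v'\otimes\xi)=0$ for the other basis vectors $v'$. By (6), this form vanishes on $U_{t-1}\times E_{t-1}$. In particular $H_0^*=0$, because $U_0$ is the whole space $\mathbb F_2^{W_0}$.

Now replace every $H_t$ by $H_t+H_t^*$. This changes $\theta$ to $\theta'$, keeps $H_0=0$, and preserves the uniform law of the keys. By (2) and (7), it leaves every share $Y_{t,c}$ with $c\in A_t$ unchanged. The two laws are therefore equal. ∎

*Proof of Theorem 7.* Part (i) follows from Lemma 6(i) and Lemma 5(ii), applied to the box $\{x\}$.

For (ii), let $A_t$ be the set of $c$ for which $J$ contains a position of $Y_{t,c}$. If this set is empty, use $A_t=\{1\}$. Then $X=\prod_tA_t$ is a small box, and the simulator reads the given table $F$ on $X$.

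Let $e(x)$, $x\in X$, be independent bits of bias $\beta$. By Lemma 5(i), Gaussian elimination finds an affine function $\theta'$ of these bits such that

$$\langle\theta',\Phi(x)\rangle=F(x)+e(x)\qquad(x\in X).$$

This is possible for every table $F$. Apply (2) to $\theta'$ with uniform keys. The bits in positions $J$ are then affine functions of the $e(x)$ and the key bits, and the simulator outputs this affine map.

When $F=F_z$, Lemma 5(ii) shows that the inner products on $X$ have the correct joint law. Lemma 6(ii) then shows that the bits in $J$ have exactly the law of $Y_J$. ∎

## D. Proofs for Hardness of Learning

### D.1. Recovering the table

*Proof of Lemma 8.* Fix $x$ and write $j=|J(x)|\le k$. By (4) and Theorem 7(i), the sum in (5) with $g_z$ in place of $\widehat g$ equals $\rho^j\beta(-1)^{F_z(x)}$. If $\widehat F(x)\ne F_z(x)$, it follows that

$$\mathbb E_b\big|\widehat g(\mathcal S_{x,b})-g_z(\mathcal S_{x,b})\big|\ge(\rho/2)^j\beta\ge\omega.$$

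By Jensen's inequality, with norms taken in $L^2(p_\chi)$,

$$\omega^2\Pr_x[\widehat F(x)\ne F_z(x)]\le\|\widehat g-g_z\|^2.$$

Accuracy and (3) give $\|\widehat g-g\|\le\omega/4$. Hence $\|\widehat g-g_z\|\le\omega/2$, and the disagreement probability is at most $1/4$. ∎

### D.2. Experiments

*Proof of Theorem 9.* Take $\rho=1/2$, $\epsilon=\omega^2/64$ and $\delta=1/(9DK)$. Then $d^\delta\le B$ for large $n$. Suppose that, for infinitely many $n$, the learner is $\epsilon$-accurate with probability above $0.01$ on every $\mathcal M_z$.

**The distinguisher.** Given a table $F$, run the learner, rejecting if it exceeds its stated resource bounds. The answer to an experiment on $\mathcal S$ is determined by $T\cap\mathcal S$. Produce it as follows.

- If $|\mathcal S\cap\mathcal U|\le B$, use Theorem 7(ii) to sample $Y$ at the positions touched by $\mathcal S$. Then generate $T\cap\mathcal S$ by the two steps defining $\mathcal M_z$.
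- If $|\mathcal S\cap\mathcal U|>B$, answer as though $T\cap\mathcal S\ne\emptyset$. No reachability rows are due for a set this large, so this determines the answer.

When the learner stops, compute $\widehat F$. Accept if it agrees with $F$ on at least three quarters of the $N=n^D$ entries. This is a randomized circuit of polynomial size, with $\Phi$, the vectors $v(c)$ and the learner's advice built in.

**Pseudorandom tables.** If $F=F_z$, answers of the first kind have exactly the right law. Each answer of the second kind differs from a true answer with probability at most $\rho^B$. Since $B=n^{\Omega(1)}$, the whole run is within total variation distance $o(1)$ of a run on $\mathcal M_z$. By Lemma 8, the distinguisher accepts with probability at least $0.01-o(1)$.

**Uniform tables.** Under condition (a), the simulation reads at most

$$d^a\sqrt n=4^an^{4a+1/2}=o(N)$$

entries before $\widehat F$ is fixed. Conditional on the run, all other entries are independent uniform bits. By Hoeffding's inequality, the acceptance probability is $o(1)$.

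Under condition (b), there are at most $2^{d^a+1}$ possible guesses $\widehat F$. Each agrees with a uniform table on three quarters of its entries with probability at most $e^{-N/8}$. Since $d^a=o(N)$, a union bound again gives $o(1)$.

The distinguisher has constant advantage for infinitely many $n$, contradicting Lemma 3. ∎

### D.3. Value queries

Let $q=\mathrm{poly}(d)$, with $q\ge2$, bound the learner's running time. Put $L=\lceil\log_2q\rceil$, and let $\mathcal A$ be the family of subsets of $\mathcal U$ of size at most $L$. Then $|\mathcal A|\le d^L$. For $\mathcal S,\mathcal S'\subseteq\mathcal U$, define

$$\Sigma(\mathcal S,\mathcal S')=\big|\{A\in\mathcal A:A\cap(\mathcal S\cup\mathcal S')=\emptyset\}\big|=\sum_{j=0}^L\binom{|\mathcal U|-|\mathcal S\cup\mathcal S'|}{j}.\tag{8}$$

The next lemma shows that perturbing the weights of the sets in $\mathcal A$ disturbs every linear combination of $q$ values. Its isolation argument is adapted from Wigderson & Yehudayoff (2012).

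**Lemma 12.** *For any distinct $\mathcal S_1,\dots,\mathcal S_q\subseteq\mathcal U$, the real matrix $(\Sigma(\mathcal S_i,\mathcal S_j))_{i,j}$ has least eigenvalue at least $\nu=(2q)^{-2L-3}$.*

*Proof.* Let $c\in\mathbb R^q$ be a unit vector. We maintain a list of membership constraints, the indices whose sets satisfy them (the *survivors*), and one marked survivor $i$. Initially there are no constraints and $|c_i|\ge q^{-1/2}$. Repeatedly apply the first applicable rule.

1. If at most half the survivors agree with $\mathcal S_i$ about the membership of some node, add the constraint of agreeing with $\mathcal S_i$ on that node.
2. If another survivor $j$ has $|c_j|\ge|c_i|/(2q)$, mark $j$ instead.
3. Stop.

When rule 2 is used, $\mathcal S_i$ agrees with a strict majority of the survivors on every node. The newly marked set differs from it somewhere, so rule 1 applies next. Rule 1 at least halves the number of survivors. Each of these two rules is therefore used at most $L$ times. At the end,

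$$\Big|\sum_{j\text{ surviving}}c_j\Big|\ge\frac{|c_i|}2\ge\frac{(2q)^{-L}}{2\sqrt q}.$$

The constraints require a set to contain some $I_1$ and avoid some disjoint $I_0$, where $|I_0|+|I_1|\le L$. Their indicator is

$$\sum_{I\subseteq I_1}(-1)^{|I|}\,\mathbb I\{\mathcal S\cap(I\cup I_0)=\emptyset\}.$$

This expression uses at most $2^L\le2q$ distinct members of $\mathcal A$. By Cauchy–Schwarz,

$$c^\top\Sigma c=\sum_{A\in\mathcal A}\Big(\sum_jc_j\,\mathbb I\{\mathcal S_j\cap A=\emptyset\}\Big)^2\ge\frac1{2q}\cdot\frac{(2q)^{-2L}}{4q}\ge\nu.\qquad∎$$

*Proof of Theorem 10.* For (ii), take $\rho=1/2$ as before. For (i), take

$$\rho=2^{-\lceil\gamma\log_2d/(4k)\rceil}.$$

Then $\omega\ge4^{-k}\beta d^{-\gamma/4}$, so $d^{-\gamma}\le\omega^2/64$ for large $d$. In either case, suppose the learner is $(\omega^2/64)$-accurate with probability above $0.01$ on every triggering model on our network, for infinitely many $n$.

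**The perturbed model.** Put $\eta=1/(dq)$. Draw independent standard Gaussians $(\zeta_A)_{A\in\mathcal A}$ once, as parameters of the model. Choose the hub's triggering set as follows.

- With probability $1-2\eta$, draw it from $\mathcal M_z$.
- For each $A\in\mathcal A$, use $T=A$ with probability $\eta(1+\zeta_A/d)/|\mathcal A|$.
- With the remaining probability, use $T=\mathcal U$.

This is a valid law whenever all $|\zeta_A|\le d$, which fails with probability at most $2d^Le^{-d^2/2}=o(1)$. For a valid law, $|g-g_z|\le2\eta\le\omega/4$. By Lemma 8, for every $z$ the learner recovers three quarters of $F_z$ with probability at least $0.01-o(1)$.

We have $g(\emptyset)=1$. For nonempty $\mathcal S\subseteq\mathcal U$,

$$g(\mathcal S)=(1-2\eta)g_z(\mathcal S)+\frac{\eta\,\Sigma(\mathcal S,\mathcal S)}{|\mathcal A|}+\lambda Z(\mathcal S),\tag{9}$$

where

$$\lambda=\frac{\eta}{d|\mathcal A|},\qquad Z(\mathcal S)=\sum_{A\in\mathcal A}\zeta_A\,\mathbb I\{A\cap\mathcal S=\emptyset\}.$$

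The process $Z$ is centered Gaussian with covariance (8). By (3), value queries reduce to evaluations of (9). By caching answers and padding, we may assume that exactly $q$ distinct nonempty sets are evaluated.

We now make three changes. Each alters the law of the learner's output by $o(1)$ in total variation, uniformly in $z$.

**First change.** Answer experiments from $\mathcal M_z$, and answer value queries by (9) whether or not $\zeta$ is valid. The cost is at most $2\eta q+o(1)=o(1)$. The triggering sets used in experiments are now independent of $\zeta$.

**Second change.** Let $\tau$ be the least integer with $\rho^\tau\le\lambda\sqrt\nu/(dq)$. In (9), replace $g_z(\mathcal S)$ by zero whenever $|\mathcal S|>\tau$. Both $\log(1/\lambda)$ and $\log(1/\nu)$ are $O(\log^2d)$. Hence $\tau=O(\log d)$ in case (i) and $\tau=O(\log^2d)$ in case (ii). In particular, $\tau\le B$ for large $n$.

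To bound the cost, fix the learner's coins and the sequence of triggering sets, and reveal the exact real answers to its queries. Each queried set $\mathcal S_t$ is then a function of earlier answers. Along a transcript, let $\Delta_t$ be the change made to (9) at $\mathcal S_t$, so that $|\Delta_t|\le\rho^\tau$. Let $\Sigma=\Lambda\Lambda^\top$ be the Cholesky factorization of the covariance matrix of the queried sets, in query order.

Given the earlier answers, the $t$-th answer is Gaussian both before and after the change, with standard deviation $\lambda\Lambda_{tt}$. The two conditional means differ by $\Lambda_{tt}(\Lambda^{-1}\Delta)_t$. By the chain rule and Lemma 12, the Kullback–Leibler divergence between the two transcript laws is

$$\frac{\mathbb E[\Delta^\top\Sigma^{-1}\Delta]}{2\lambda^2}\le\frac{q\rho^{2\tau}}{2\lambda^2\nu}\le\frac1{2d^2q}.$$

Pinsker's inequality bounds the cost by $o(1)$.

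**Third change.** Simulate experiments from the table, as in Section D.2. The cost is at most $q\rho^B=o(1)$.

**Implementation from the table.** For $|\mathcal S|\le\tau$, the value $g_z(\mathcal S)$ is either zero or given by (4). Theorem 7(ii) expresses $Y_J$ as an affine image of polynomially many independent bits. Adding their contributions one at a time computes all $2^{|J|}$ probabilities exactly, in time $2^\tau\mathrm{poly}(d)$. This reads at most $\sqrt n$ table entries and is defined for every table.

The values of $Z$ can be sampled successively from their conditional Gaussian laws, using (8), without enumerating $\mathcal A$. Each answer has conditional standard deviation at least $\lambda\sqrt\nu=2^{-O(\log^2d)}$. Computing the answers within $2^{-q-d}$, which takes polynomial time, therefore changes a digit read by the learner with total probability $o(1)$.

We can now run the learner on an arbitrary table $F$, and accept when $\widehat F$ agrees with $F$ on three quarters of the entries. On $F_z$, the acceptance probability is at least $0.01-o(1)$. On a uniform table it is $o(1)$, by the two counting arguments in Section D.2. The distinguisher has polynomial size in case (i) and size $n^{O(\log n)}$ in case (ii). Both contradict Lemma 3. ∎

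### D.4. Running-time consequences

*Proof of Corollary 11.* (i) Suppose a learner runs in time $f(\epsilon)d^c$ for an integer $c$. Apply Theorem 9 with $a=c+1$. The resulting $\epsilon$ is constant, so the learner makes at most $d^a$ experiments for large $d$, and it must fail.

(ii) A learner running in time $\mathrm{poly}(d,1/\epsilon)$, invoked with $\epsilon=1/d$, uses at most $d^a$ examples and queries for some fixed $a$. Apply it to the coverage function $\sigma/d$. A random example is obtained by sampling from $p_\chi$ and making one value query. This contradicts Theorem 10(i) with $\gamma=1$. ∎
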